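# A Two-Point Half-Space Method for Sums of Pseudomonotone Mappings in Superreflexive Spaces and on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract** Regularizing a pseudomonotone variational inequality produces a sum of two mappings that may have no Minty solution. We give a deterministic method for such sums that needs neither an inner product nor Lipschitz continuity. The feasible set is bounded, closed and convex, both mappings are bounded and pseudomonotone on a uniform neighborhood of it, and cost is the number of exact evaluations. In every superreflexive Banach space, a number of evaluations polynomial in $1/\varepsilon$ gives an $\varepsilon$-solution, in the sense of Goldstein, for two classes of problems. In the first, one mapping is monotone and the other is Hölder continuous. In the second, each mapping is monotone or has directions that are uniformly far from cancelling locally, and no continuity is assumed. In any other Banach space, neither class admits a finite bound. On the $n$-simplex, $(\log n/\varepsilon)^{O(1)}$ evaluations suffice if both mappings are Hölder continuous from $\ell_1$ to $\ell_\infty$ and each is monotone or bounded away from zero, with constants independent of $n$.

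**Keywords** Pseudomonotone variational inequalities · Tikhonov regularization · Oracle complexity · Superreflexive spaces

**Mathematics Subject Classification (2020)** 47J20 · 65K15 · 90C33 · 46B20

## 1 Introduction

Let $X$ be a real Banach space with dual $X^*$ and closed unit ball $B$, and let $C\subset B$ be nonempty, closed and convex. We study the variational inequality

$$\text{Find } x^*\in C \text{ such that } \langle F(x^*)+G(x^*),y-x^*\rangle\ge 0\quad\forall y\in C, \tag{1}$$

where $F$ and $G$ are bounded, pseudomonotone on $C+rB$ for some $r>0$, and can be evaluated separately.

For a strongly monotone $F$, problem (1) is a Tikhonov regularization of the variational inequality for $G$ [12, 13]. Letting the weight of $F$ tend to zero leads to the bilevel problem of solving the inequality for $F$ over the solution set $\mathrm{Sol}(C,G)$. Anh [2] solved that limiting problem in Hilbert space, for Lipschitz mappings and under a weak continuity condition, by adding Halpern steps to the subgradient extragradient method [4]; see also [7].

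The regularized problem has less structure than its limit. On $C=[-1,1]$, take $F(x)=x-3$ and $G(x)=3-2x$. Then $F$ is strongly monotone, and $G$ is positive, hence pseudomonotone, near $C$. The sum $V(x)=-x$ has three isolated solutions. It has no *Minty solution*, that is, no $x\in C$ with $\langle V(y),y-x\rangle\ge0$ for all $y\in C$.

Complexity bounds in non-Euclidean geometry are known for monotone mappings [17] and under the Minty condition [5]. Recent polynomial-time methods [1, 22] rely on that condition or on a limited relaxation of it [6]. These results do not cover (1).

We ask which geometries allow an efficient method for (1), and how much continuity it needs. Our results are as follows.

- If $X$ is superreflexive, $F$ is monotone and $G$ is Hölder continuous, then $\varepsilon^{-O(1)}$ evaluations give an $\varepsilon$-solution. Here $F$ may be discontinuous and $G$ may vanish (Theorem 4).
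- If $X$ is superreflexive and no continuity is assumed, then $\varepsilon^{-O(1)}$ evaluations give either an $\varepsilon$-solution or a point near which the directions of one mapping almost cancel. The second outcome can be excluded for a monotone mapping (Theorem 3).
- If $X$ is not superreflexive, there is no finite bound, already for a discontinuous monotone $F$ and $G=0$ (Theorem 5).
- On the simplex in $\ell_1^n$, the bound is polylogarithmic in $n$, provided both mappings are Hölder continuous and each is monotone or bounded away from zero (Corollary 1).

Thus the sums in Theorem 4 are tractable in exactly the spaces where Lipschitz convex minimization is. We count only evaluations of $F$ and $G$, and these must be exact. The remaining work consists of convex problems with known data. The degrees of our polynomials are large, and we do not optimize them.

The method keeps one point for each mapping. The values at these points define two half-spaces with no common point in $C$. We move the points together while preserving this property. When they nearly meet, they almost solve the inequality for some convex combination of $F$ and $G$, and a bisection makes the two weights equal. The main new ingredient is an implicit step that preserves the property up to an arbitrarily small error, without using a nonexpansive projection or resolvent.

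Several ideas come from elsewhere. Searching over weights goes back to Negishi [16], and moving toward an auxiliary minimizer to Frank and Wolfe [10]. Repeated bisection between diverging trajectories is the edge tracking of [21]. Lemma 3 follows the pattern of Konnov's combined relaxation methods [15]. The convex constraints in the proof of Theorem 4 are suggested by Fitzpatrick's representation [9].

Section 2 collects the tools. Section 3 presents the algorithm and its analysis, and Section 4 applies it to the classes above. Section 5 proves the lower bound.

## 2 Preliminaries

We write $C_t=C+tB$. We put $\hat G(x)=G(x)/\|G(x)\|$, with $\hat G(x)=0$ when $G(x)=0$.

**Definition 1** A mapping $G$ from a subset of $X$ to $X^*$ is

(i) *monotone* if $\langle G(x)-G(y),x-y\rangle\ge0$ for all $x,y$;

(ii) *pseudomonotone* if $\langle G(x),y-x\rangle\ge0$ implies $\langle G(y),y-x\rangle\ge0$;

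(iii) *$(L,\nu)$-Hölder*, where $L\ge1$ and $0<\nu\le1$, if $\|G(x)-G(y)\|\le L\|x-y\|^\nu$ for all $x,y$.

Monotone mappings are pseudomonotone. Throughout, we use the following normalization.

**(A)** $0<r\le1$, the mappings $F,G:C_r\to X^*$ are pseudomonotone with values of norm at most $1$, and $0<\varepsilon\le r/2$.

For discontinuous mappings we use the enlargement of Goldstein [11].

**Definition 2** A point $x\in C$ is an *$\varepsilon$-solution* of (1) if there are $f\in\operatorname{conv}F(x+\varepsilon B)$ and $g\in\operatorname{conv}G(x+\varepsilon B)$ such that
$$\langle f+g,x-y\rangle\le\varepsilon\quad\forall y\in C.$$
It is *$\varepsilon$-critical for $G$* if $\operatorname{conv}\hat G(x+\varepsilon B)$ contains a vector of norm less than $\varepsilon$.

Our algorithms compute the convex combinations in this definition. If both mappings are $(L,\nu)$-Hölder, an $\varepsilon$-solution satisfies the usual inequality

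$$\langle F(x)+G(x),x-y\rangle\le\varepsilon+4L\varepsilon^\nu\quad\forall y\in C. \tag{2}$$

A space is *superreflexive* if it has an equivalent uniformly convex norm. Such a space is reflexive, and its dual is superreflexive.

**Lemma 1** ([19]) *Let $X$ be superreflexive.*

(i) *There are $q\ge2$, $\Omega\ge1$ and a continuous convex function $\psi$ on $X$ such that*

$$0\le\psi(x)\le\Omega\|x\|^q,\qquad \psi\Big(\frac{x+y}2\Big)\le\frac{\psi(x)+\psi(y)}2-\|x-y\|^q. \tag{3}$$

(ii) *For some equivalent norm and some $c_0>0$, $p\ge2$, all unit vectors $u,u'\in X^*$ satisfy $2-\|u+u'\|\ge c_0\|u-u'\|^p$.*

Until Section 5, $X$ is superreflexive and a function $\psi$ satisfying (3) is given. The letter $c$ denotes constants that depend only on $q$. The next lemma is a standard regret bound; compare [23].

**Lemma 2** *Let $T\subset3B$ be nonempty, closed and convex, let $0<\sigma<1$, and put $m=\lceil\Omega(24/\sigma)^q\rceil$. There is a rule that chooses $x_k\in T$ from $g_1,\dots,g_{k-1}\in X^*$ such that, whenever all $\|g_k\|\le4$,*
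$$\frac1m\sum_{k=1}^m\langle g_k,x_k-y\rangle\le\sigma\quad\forall y\in T.$$

*Proof* Put $s=(\sigma/8)^{q-1}$ and let $x_k$ minimize $\Psi_k=\psi+s\sum_{j<k}g_j$ on $T$. By (3), $\Psi_k(x)\ge\Psi_k(x_k)+2\|x-x_k\|^q$ on $T$. Adding these inequalities for $k$ and $k+1$ gives
$$4\|x_k-x_{k+1}\|^q\le s\langle g_k,x_k-x_{k+1}\rangle,$$
so $\|x_k-x_{k+1}\|\le\sigma/8$. Induction on $m$ gives $s\sum_{k\le m}\langle g_k,x_{k+1}-y\rangle\le\psi(y)$ for all $y\in T$. The average in the statement is therefore at most $3^q\Omega/(sm)+\sigma/2\le\sigma$. □

**Lemma 3** *Let $T$, $\sigma$ and $m$ be as in Lemma 2.*

(i) *Let $V:T\to X^*$ have values of norm at most $4$, and let $z\in T$. With at most $m$ evaluations one finds either $w\in T$ with $\langle V(w),z-w\rangle>\sigma^2$, or a convex combination $g$ of values of $V$ at points within $6\sigma$ of $z$ such that*

$$\langle g,z-y\rangle\le2\sigma\quad\forall y\in T. \tag{4}$$

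(ii) *Let $G$ be pseudomonotone on $T$. With at most $c\,\Omega^2\sigma^{-3q}$ evaluations one finds $z\in T$ and such a combination $g$ for $V=\hat G$.*

*Proof* (i) Run the rule of Lemma 2 with $g_k=V(w_k)$, where $w_k=z+\sigma(x_k-z)$. If no $w_k$ gives the first outcome, then $\langle g_k,z-x_k\rangle\le\sigma$ for all $k$. The mean of the $g_k$ then satisfies (4).

(ii) Put $M(w)=\{x\in T:\langle G(w),w-x\rangle\ge0\}$. If $x$ is a convex combination of $w_1,\dots,w_l\in T$, then $\langle G(x),w_j-x\rangle\ge0$ for some $j$, and hence $x\in M(w_j)$. The sets $M(w)$ are weakly compact, so by Fan's lemma [8] they have a common point $x^*$.

Run the rule of Lemma 2 with $\sigma^2$ in place of $\sigma$, and apply (i) at each point $z$ that it chooses. If (i) returns $w$, give $\hat G(w)$ to the rule. This vector satisfies $\langle\hat G(w),z-x^*\rangle>\sigma^2$. By Lemma 2, that cannot happen in every round. □

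## 3 The Algorithm and Its Complexity

Put $G_1=F$, $G_2=G$, $\rho=\varepsilon/14$ and $Y=C_{2\rho}\subset2B$. The algorithm uses each mapping through a subroutine, which we construct in two ways in Section 4.

**Definition 3** A *probe* for $G_i$, with constants $\Lambda\ge1$, $\nu\in(0,1]$ and precision $\delta$, is a deterministic procedure that takes a nonempty closed convex set $T\subset Y$. It either aborts or returns $x\in T$, a vector $g\in\operatorname{conv}G_i(x+2\rho B)$, and the unit vector $u=g/\|g\|$, with

(P1) $\langle u,y-x\rangle\ge-\delta$ for all $y\in T$.

Any two returned pairs $(x,u)$ and $(x',u')$ must satisfy

(P2) $\langle u,x'-x\rangle\ge0$ implies $\langle u',x'-x\rangle\ge-\delta$;

(P3) $\|u-u'\|\le\Lambda\|x-x'\|^\nu+\delta$.

We write $g_i(x)$ and $U_i(x)$ for the vectors returned when $T=\{x\}$.

Give $X^2$ the maximum norm. With $\beta=\rho/(8\cdot12^q\Omega)$, define

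$$\phi(y_1,y_2)=\min_{z\in C}\max_{i}\|y_i-z\|+\beta\psi(y_1)+\beta\psi(y_2).$$

The last two terms sum to at most $\rho/4$ on the ball of radius $12$. Hence the convex function $\phi$ is $2$-Lipschitz on the ball of radius $11$. Moreover, $\|y\|\le1+\phi(y)$ everywhere, $\phi\le3$ on $Y^2$, and $\phi(z,z)\le\rho/4$ for $z\in C$.

A *state* is a pair $x=(x_1,x_2)\in Y^2$. With $u_i=U_i(x_i)$, put

$$H_i=\{y\in X:\langle u_i,y-x_i\rangle\le0\},\qquad v(x)=\min_{H_1\times H_2}\phi,$$

and let $\bar y(x)$ be the minimizer. If $v(x)>\rho/4$, then $H_1\cap H_2\cap C=\emptyset$. This is the property we shall preserve. Put also

$$f_1(y)=\min_{y'\in H_2}\phi(y,y'),\qquad f_2(y)=\min_{y'\in H_1}\phi(y',y),\qquad S_i=\{y:f_i(y)\le v(x)\}.$$

Then $v(x)=\min_{H_i}f_i$ and $\bar y_i\in S_i\subset C_{v(x)}$.

Fix $h\in(0,1)$ and $z_0\in C$. If $v(x)\le2\rho$, let $R_ix$ be the state obtained by replacing $x_i$ with the point that the $i$th probe returns for $T=(1-h)x_i+hS_i$. Define

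$$\Theta x=\begin{cases}R_2R_1x&\text{if }v(x)\le\rho,\\ (1-h)x+h(z_0,z_0)&\text{if }v(x)>\rho.\end{cases}$$

Call a state *terminal* if $\phi(x)\le2\rho$. A weight $\lambda\in[0,1]$ *fits* a terminal state if

$$\langle\lambda g_1(x_1)+(1-\lambda)g_2(x_2),x_1-z\rangle\le4\rho\quad\forall z\in C. \tag{5}$$

The *label* of a terminal state is $1$ if some $\lambda\ge1/2$ fits it, and $2$ otherwise. The *outcome* of a state $x$ is the label of the first terminal state among $x,\Theta x,\Theta^2x,\dots$

---

**Algorithm 1**

*Initialization.* Let $e_i$ be the point returned by the $i$th probe for $T=C_\rho$. If $(e_2,e_2)$ has label $1$, return a point of $C$ within $\rho$ of $e_2$. Otherwise put $a=(e_1,e_2)$, and choose $b\in\{(e_1,e_1),(e_2,e_2)\}$ with an outcome different from that of $a$.

*Iteration.*

1. Bisect $[a,b]$, always keeping a half whose endpoints have different outcomes, until $\|a-b\|\le\delta$.
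2. If $a$ or $b$ is terminal, return a point of $C$ within $2\rho$ of both components of that state.
3. Otherwise replace $(a,b)$ by $(\Theta a,\Theta b)$ and repeat.

The algorithm stops whenever a probe aborts.

---

**Theorem 1** *Assume (A), and suppose that probes with constants $\Lambda,\nu$ are available at every precision. One can choose $h$ and $\delta$ so that Algorithm 1 returns an $\varepsilon$-solution unless a probe aborts. The numbers $1/h$ and $1/\delta$, and the number of probe calls, are bounded by a polynomial in $\Omega\Lambda/\varepsilon$ that depends only on $q$ and $\nu$.*

*Proof* We consider only calls made before any abort. There are five steps.

**Step 1** *Properties of $v$, $\bar y$ and $S_i$.*

These objects make sense for any $x\in Y^2$ and any unit vectors $u_1,u_2$. Since $v\le3$, we have $S_i\subset4B$. For $y\in5B$, the minimum defining $f_i(y)$ is attained in $8B$, so $f_i$ is $2$-Lipschitz on $5B$. Both $\phi$ and $f_i$ satisfy the midpoint inequality in (3), with $\beta\|\cdot\|^q$ in place of $\|\cdot\|^q$.

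It follows that, for $y,y'\in S_i$, the ball of radius $\frac\beta2\|y-y'\|^q$ about their midpoint lies in $S_i$. Thus, for a unit vector $u$ and $y\in S_i$,

$$\inf_{S_i}\langle u,\cdot-y\rangle\ge-\zeta\quad\Longrightarrow\quad\langle u,y'-y\rangle\ge\beta\|y'-y\|^q-2\zeta\quad\forall y'\in S_i. \tag{6}$$

Now let two sets of data $(x,u)$ and $(x',u')$ differ by at most $\zeta\le1/20$ in each component. We claim that

$$|v-v'|\le22\zeta,\qquad\|\bar y-\bar y'\|+\operatorname{dist}_H(S_i,S_i')\le c(\zeta/\beta)^{1/q}, \tag{7}$$

where $\operatorname{dist}_H$ is the Hausdorff distance.

Every point of $H_i\cap8B$ lies within $11\zeta$ of $H_i'$, and conversely. Hence $|v-v'|\le22\zeta$, and $|f_i-f_i'|\le22\zeta$ on $5B$. A point $\tilde y\in H_1'\times H_2'$ within $11\zeta$ of $\bar y$ has $\phi(\tilde y)\le v'+44\zeta$, so $2\beta\|\tilde y-\bar y'\|^q\le44\zeta$.

Finally, let $y\in S_i\setminus S_i'$ and let $y'$ be a nearest point of $S_i'$. Their midpoint is not in $S_i'$, so
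$$v'<f_i'\big(\tfrac{y+y'}2\big)\le v'+22\zeta-\beta\|y-y'\|^q.$$
Together with the symmetric estimate, this proves (7).

**Step 2** *The implicit step.*

Let $v(x)\le2\rho$. We treat $R_1$, the other case being identical. Let the probe return $(x_1^+,u^+)$, where $x_1^+=(1-h)x_1+hp_1$ and $p_1\in S_1$. By (P1),

$$\langle u^+,y-p_1\rangle\ge-\delta/h\quad\forall y\in S_1. \tag{8}$$

We claim that

$$\beta\|p_1-\bar y_1\|^q\le\delta/h+4\Lambda(4h)^\nu+4\delta, \tag{9}$$

$$v(R_1x)\ge v(x)-4\delta/h-22\delta. \tag{10}$$

The function $f_1$ does not depend on $(x_1,u_1)$. If $\min f_1=v(x)$, then $S_1=\{\bar y_1\}$ and both claims are immediate.

Otherwise each point of $S_1$ is a limit of points with $f_1<v(x)$, and these lie outside $H_1$. Therefore

$$\langle u_1,y-x_1\rangle\ge0\quad\forall y\in S_1. \tag{11}$$

Since $\bar y_1\in S_1\cap H_1$, it minimizes $u_1$ on $S_1$. By (6) and (8),
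$$\beta\|p_1-\bar y_1\|^q\le\langle u_1,p_1-\bar y_1\rangle\le\delta/h+4\|u_1-u^+\|.$$
Now (P3) gives (9).

Next, (11) and (P2) give $\langle u^+,p_1-x_1\rangle\ge-\delta/h$. Hence, for $y\in S_1$,

$$\langle u^+,y-x_1^+\rangle=\langle u^+,y-p_1\rangle+(1-h)\langle u^+,p_1-x_1\rangle\ge-2\delta/h. \tag{12}$$

Suppose that $\langle u^+,y-x_1^+\rangle\le0$ and $f_1(y)<v(x)$. The ball of radius $(v(x)-f_1(y))/2$ about $y$ lies in $S_1$, so (12) forces $f_1(y)\ge v(x)-4\delta/h$. Thus the minimum of $f_1$ on the half-space defined by $(x_1^+,u^+)$ is at least $v(x)-4\delta/h$. By (P3), $\|u^+-U_1(x_1^+)\|\le\delta$, and (7) gives (10).

**Step 3** *Choice of $h$ and decrease of $\phi$.*

By (P3), (7) and (9), we can fix $h\le\rho/5$, with $1/h$ polynomially bounded, such that the following hold whenever $\delta\le h^2/4$:

- states at distance at most $5h$ satisfy $|v-v'|\le\rho/4$ and $\|\bar y-\bar y'\|\le\rho/8$;
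- the point $p_i$ in Step 2 is within $\rho/8$ of $\bar y_i$.

If $v(x)\le\rho$, then $v(R_1x)\le5\rho/4$, so $\Theta x$ is well defined. In this case $\Theta x=(1-h)x+h(p_1,p_2)$, where $(p_1,p_2)$ is within $\rho/4$ of $\bar y(x)$. Thus $\phi(p_1,p_2)\le3\rho/2$. In the other case, $\phi(z_0,z_0)\le\rho/4$. By convexity, every nonterminal state satisfies

$$\phi(\Theta x)\le\phi(x)-h\rho/2,\qquad\|\Theta x-x\|\le4h. \tag{13}$$

Every outcome is therefore computed in at most $N=\lceil6/(h\rho)\rceil$ steps. The maximum of $\phi$ on $[a,b]$ drops by at least $h\rho/2$ in each completed iteration. So there are at most $N$ iterations and $O(N^2\log(1/\delta))$ probe calls.

**Step 4** *The segments $[a,b]$ keep $v>\rho/2$.*

By (P1) and (P3), $\langle U_i(e_i),y-e_i\rangle\ge-5\delta$ on $C_\rho$. Hence

$$\langle U_i(e_i),z-e_i\rangle\ge\rho-5\delta\ge3\rho/4\quad\forall z\in C. \tag{14}$$

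The states $(e_1,e_1)$ and $(e_2,e_2)$ are terminal, and by (14) the weights $1$ and $0$ fit them, respectively. So the initialization is well defined. Also, (14) gives $v(x)\ge3\rho/4$ whenever $x_1=e_1$ or $x_2=e_2$, and hence on the first segment.

Call a quantity *negligible* if it is bounded by $P\delta^s$, where $P$ is a polynomial in $\Omega\Lambda/\varepsilon$, and both $P$ and $s>0$ depend only on $q,\nu$.

Let $x,x'$ be states with $v\le2\rho$ at negligible distance. By (P3) and (7), $\operatorname{dist}_H(S_1,S_1')$ is negligible. By (6) and (8), both
$$\langle u^+,x_1'^+-x_1^+\rangle\quad\text{and}\quad\langle u'^+,x_1^+-x_1'^+\rangle$$
are at least $h\beta\|p_1-p_1'\|^q$ minus a negligible quantity. By (P2), one of them is at most $\delta$. Thus $\|R_1x-R_1x'\|$ is negligible, and the same holds for $R_2$.

Consider the passage from $[a,b]$, with $\|a-b\|\le\delta$, to $[\Theta a,\Theta b]$.

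*Case 1: $v(a)>\rho$ or $v(b)>\rho$.* The new segment lies within $5h$ of that state. By Step 3, $v\ge3\rho/4$ on it.

*Case 2: $v(a),v(b)\le\rho$.* Two applications of the preceding estimate show that $\|\Theta a-\Theta b\|$ is negligible. By (10), (P3) and (7), $v\ge v(a)-\zeta$ on the new segment, with $\zeta$ negligible.

Each bisection resets the distance to at most $\delta$, so the same $\zeta$ serves in every iteration. Choose $\delta\le h^2/4$, with $1/\delta$ polynomially bounded, so that $N\zeta<\rho/4$. Then $v>\rho/2$ on all the segments.

**Step 5** *The output.*

Suppose that the algorithm stops in an iteration, say with $a$ terminal. Then $\phi(b)\le2\rho+2\delta$. If $b$ is not terminal, replace it by $\Theta b$, which is terminal by (13). We now have terminal states $a,b$ with different labels, $\|a-b\|\le5h\le\rho$, and $v>\rho/4$ at both.

Let $x$ be either state. Since $H_1\cap H_2\cap C=\emptyset$, we have $\max_i\langle g_i(x_i),z-x_i\rangle>0$ for every $z\in C$. Separation in $\mathbb R^2$ gives $\lambda\in[0,1]$ such that
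$$\lambda\langle g_1(x_1),z-x_1\rangle+(1-\lambda)\langle g_2(x_2),z-x_2\rangle\ge0\quad\forall z\in C.$$
As $\|x_1-x_2\|\le4\rho$, this weight fits $x$.

The labels differ, so there are weights $\lambda_a,\lambda_b$ fitting $a,b$ with $1/2$ between them. This also holds, with $a=b=(e_2,e_2)$, if the algorithm stops in the initialization. Choose $t\in[0,1]$ with $t\lambda_a+(1-t)\lambda_b=1/2$, and put
$$f=2t\lambda_ag_1(a_1)+2(1-t)\lambda_bg_1(b_1),$$
$$g=2t(1-\lambda_a)g_2(a_2)+2(1-t)(1-\lambda_b)g_2(b_2).$$
Both are convex combinations. The returned point $\bar x$ is within $3\rho$ of $a_1,a_2,b_1,b_2$. Hence $f\in\operatorname{conv}F(\bar x+5\rho B)$ and $g\in\operatorname{conv}G(\bar x+5\rho B)$. By (5),
$$\langle f+g,\bar x-z\rangle\le2(4\rho+3\rho)=\varepsilon\quad\forall z\in C.\qquad\square$$

*Remark 1* A monotone mapping can always be moved away from zero. Work in $X\times\mathbb R$ with the maximum norm, the set $C\times\{0\}$, and the function $\psi(x)+2^q|t|^q$. Replace a mapping $G_i$ known to be monotone by $(x,t)\mapsto\frac12(G_i(x),1)$, and any other by $(x,t)\mapsto\frac12(G_i(x),0)$. Assumption (A) is preserved, and an $\varepsilon$-solution of the new problem gives a $2\varepsilon$-solution of (1). The values of a mapping of the first kind have norm at least $1/2$. After normalization their last coordinate is at least $1/2$, so this mapping has no $\frac12$-critical point.

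## 4 Applications

### 4.1 Hölder mappings and the simplex

**Theorem 2** *Assume (A), let $X$ be superreflexive with $\psi$ as in (3), and let $0<\eta\le1/2$. Suppose that each of $F,G$ is $(L,\nu)$-Hölder, and either is known to be monotone or has norm at least $\eta$ on $C_r$. Then an $\varepsilon$-solution can be found with a number of evaluations bounded by a polynomial in $\Omega L/(\eta\varepsilon)$ that depends only on $q$ and $\nu$.*

*Proof* By Remark 1, we may assume that both mappings have norm at least $\eta$. Then $\hat G_i$ is $(\Lambda,\nu)$-Hölder with $\Lambda=2L/\eta$.

Given $T$, apply Lemma 3(ii) and return its point $z$, together with $G_i(z)$ and $\hat G_i(z)$. Properties (P2) and (P3) hold exactly. By (4), property (P1) holds once $2\sigma+4\Lambda(6\sigma)^\nu\le\delta$. This probe has polynomial cost and never aborts, so Theorem 1 applies. □

**Corollary 1** *Let $n\ge3$, and let $X$ be $\ell_1^n$ or the space of $n\times n$ matrices with the trace norm. Under the assumptions of Theorem 2, one can find $x\in C$ with*
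$$\langle F(x)+G(x),x-y\rangle\le\varepsilon\quad\forall y\in C$$
*using $(L\log n/(\eta\varepsilon))^{O(1)}$ evaluations. The exponent depends only on $\nu$.*

*Proof* Put $s=1+1/\log n$, so that $e^{-1}\|x\|_1\le\|x\|_s\le\|x\|_1$. By the sharp uniform convexity inequality of [3], the function $\psi(x)=4e^2(\log n)\|x\|_s^2$ satisfies (3) with $q=2$ and $\Omega=4e^2\log n$. Apply Theorem 2 and (2). □

This covers the simplex and the set of density matrices.

### 4.2 Mappings without continuity

When the mappings are discontinuous, the smoothness of the norm can supply (P3).

**Theorem 3** *Let $X$ be superreflexive and assume only (A). One can find either an $\varepsilon$-solution of (1) or an $\varepsilon$-critical point for $F$ or $G$, with a number of evaluations bounded by a polynomial in $1/\varepsilon$ that depends only on $X$. If a mapping is known to be monotone, the algorithm can be arranged never to return a critical point for that mapping.*

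In particular, suppose that each mapping is known to be monotone or has no $\eta$-critical point. Running the algorithm with accuracy $\min\{\varepsilon,\eta\}$ then solves (1).

*Proof* The last assertion follows from the first and Remark 1. Equivalent norms and rescaling change the parameters in Definition 2 only by constant factors. We may therefore use the norm of Lemma 1(ii).

Given $T\subset Y$, apply Lemma 3(ii) to $G_i$ on $T+\rho B$, with $6\sigma\le\rho$. It gives a point $z=x+\rho b$, where $x\in T$ and $b\in B$, and a convex combination $\bar g$ of vectors $\hat G_i(w_j)$ with $\|w_j-z\|\le6\sigma$.

If $\|\bar g\|<\varepsilon$, abort. A point of $C$ nearest to $z$ is then $\varepsilon$-critical, since it is within $4\rho$ of all the $w_j$. Otherwise return $x$ and $u=\bar g/\|\bar g\|$. This is the normalization of a convex combination of values of $G_i$ on $x+2\rho B$.

Put $\kappa=12\sigma/\varepsilon$. By (4), $\langle u,y-z\rangle\ge-\kappa$ on $T+\rho B$. Varying the two summands of $y$ separately gives

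$$\langle u,y-x\rangle\ge-\kappa\quad\forall y\in T,\qquad\rho(1+\langle u,b\rangle)\le\kappa. \tag{15}$$

Consider a second output, marked by primes, and suppose that $\langle u,z'-z\rangle>\kappa$. Then $\langle\hat G_i(w_j),z'-z\rangle>12\sigma$ for some $j$, and so $\langle G_i(w_j),w_l'-w_j\rangle>0$ for all $l$. Pseudomonotonicity gives $\langle\hat G_i(w_l'),w_l'-w_j\rangle\ge0$. Averaging over $l$, we get $\langle\bar g',z'-z\rangle\ge-12\sigma$. Thus, in all cases,
$$\min\{\langle u,z'-z\rangle,\langle u',z-z'\rangle\}\le\kappa.$$

By (15) and Lemma 1(ii),
$$\begin{aligned}\langle u,z'-z\rangle&=\langle u,x'-x\rangle+\rho\big(\langle u+u',b'\rangle-\langle u',b'\rangle-\langle u,b\rangle\big)\\&\ge\langle u,x'-x\rangle+c_0\rho\|u-u'\|^p-2\kappa.\end{aligned}$$
The symmetric inequality also holds. Consequently,

$$\min\{\langle u,x'-x\rangle,\langle u',x-x'\rangle\}+c_0\rho\|u-u'\|^p\le3\kappa. \tag{16}$$

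Choose $\sigma$ so that $\kappa\le\delta$ and $4(3\kappa/(c_0\rho))^{1/p}\le\delta$. Then (15) gives (P1), and (16) gives (P3) with $\nu=1/p$ and $\Lambda=\max\{1,(c_0\rho)^{-1/p}\}$.

For (P2), let $\langle u,x'-x\rangle\ge0$. There is nothing to prove unless $\langle u',x-x'\rangle>0$. In that case (16) gives $\|u-u'\|\le\delta/4$, so $\langle u',x'-x\rangle\ge-\delta$.

The cost of this probe is polynomial in $1/(\varepsilon\delta)$. Theorem 1 completes the proof. □

### 4.3 A monotone mapping plus a pseudomonotone mapping that may vanish

We now remove the second outcome of Theorem 3. Critical points of $G$ are treated as information about a bilevel problem, and only polynomially many restarts are needed.

**Theorem 4** *Let $X$ be superreflexive and assume (A). Let $F$ be monotone, not necessarily continuous, and let $G$ be $(L,\nu)$-Hölder. Then an $\varepsilon$-solution of (1) can be found with a number of evaluations bounded by a polynomial in $L/\varepsilon$ that depends only on $X$ and $\nu$.*

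*Proof* Put $\mu=\varepsilon/(4\cdot3^q\Omega)$. Let $A=F+\mu\psi'$, where $\psi'$ is a selection of $\partial\psi$, and let $V=A+G$. Subgradients of $\mu\psi$ on $2B$ have norm at most $\varepsilon/4$. So $\|V\|\le3$, and it suffices to find $x\in C$ and $\bar V\in\operatorname{conv}V(x+\varepsilon B)$ with

$$\langle\bar V,x-y\rangle\le\varepsilon/2\quad\forall y\in C. \tag{17}$$

Put $\sigma=\varepsilon/12$, $\kappa=\sigma^2/6$ and $\eta=\mu\kappa^q\sigma^2/c_1$, where $c_1$ is a large constant depending on $q$. Define $\tau>0$ by $5\tau+3L(4\tau)^\nu=\eta$.

**Step 1** *The set*
$$Z=\{z\in C:\langle G(w),w-z\rangle\ge-\eta\ \ \forall w\in C_\tau\}$$
*is nonempty, closed and convex, and contains every $\tau$-critical point for $G$.*

Closedness and convexity are clear. The proof of Lemma 3 gives a Minty solution for $G$ on $C$, and it lies in $Z$ by Hölder continuity.

Let $z$ be $\tau$-critical, as witnessed by points $w_j\in z+\tau B$, and let $w\in C_\tau$. Averaging shows that $\langle\hat G(w_j),w-w_j\rangle\ge-4\tau$ for some $j$. Hence there is $w'\in w+4\tau B\subset C_r$ with $\langle G(w_j),w'-w_j\rangle\ge0$. By pseudomonotonicity, $\langle G(w'),w'-w_j\rangle\ge0$. Therefore
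$$\langle G(w),w-z\rangle\ge-5\tau-3L(4\tau)^\nu=-\eta.$$

**Step 2** *Reduction to testing a guess.*

Let $\bar F$ be a maximal monotone extension of $F$. Its values on $C$ have norm at most $1$, by monotonicity against points of $C_r$. The operator $\bar F+\mu\partial\psi+N_Z$, where $N_Z$ is the normal cone, is maximal monotone and has bounded domain. It therefore has a zero $z^*$ [20].

Choose $p^*\in(\bar F+\mu\partial\psi)(z^*)$ with $-p^*\in N_Z(z^*)$, and put $\ell^*=\langle p^*,\cdot-z^*\rangle$. Then $\|p^*\|\le2$. By (3) and monotonicity,
$$\langle A(w)-p^*,w-z^*\rangle\ge\mu\|w-z^*\|^q.$$
Thus $(z,\ell)=(z^*,\ell^*)$ satisfies

$$\ell(w)\ge0\quad\forall w\in Z,\qquad\ell(w)+\mu\|w-z\|^q-\langle V(w),w-z\rangle\le\eta\quad\forall w\in C_\tau. \tag{18}$$

A *guess* is a pair $(z,\ell)$, where $z\in C$ and $\ell$ is an affine function whose linear part and constant term have norm at most $2$. Guesses form a bounded closed convex subset of the superreflexive space $X\times X^*\times\mathbb R$. Each constraint in (18) is convex and $c$-Lipschitz in the guess.

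Call a guess *refuted* once we find a constraint that it violates by at least $\eta$. Generate guesses by Lemma 2 in this product space, giving the rule a scaled subgradient of the violated constraint each time. Since $(z^*,\ell^*)$ is feasible, only polynomially many guesses can be refuted. It remains to show that, at polynomial cost, we can either refute a given guess or achieve (17).

**Step 3** *Testing a guess $(z,\ell)$.*

Put
$$Q(w)=\ell(w)+\tfrac\mu2\|w-z\|^q+\eta,\qquad D=\{w\in C:Q(w)\le0\}.$$
We check the second constraint in (18) at $z$ and at each point where a value of $V$ is used below. Unless the guess is refuted, all these points satisfy

$$Q(w)+\tfrac\mu2\|w-z\|^q\le\langle V(w),w-z\rangle+3\eta. \tag{19}$$

Apply Lemma 3(i) to $V$ at $z$, with $T=C$. Its second outcome gives (17). Its first outcome gives $w\in C$ with $Q(w)\le-\sigma^2/2$. Since $Q(z)\le3\eta$ and $Q$ is convex, $D$ then contains a point $z'$ with $\|z'-z\|\le12\eta/\sigma^2$.

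Apply Theorem 3 to $A/2$ and $G/2$ on $D$, with accuracy $\tau$. Suppose that it returns a critical point for $G$. That point lies in $Z$ by Step 1, and has $\ell\le-\eta$ because it lies in $D$. So the guess is refuted.

Otherwise we obtain a $\tau$-solution $y\in D$. Let $\bar V$ be the convex combination of values of $V$ with the points and weights used for $A$. By Hölder continuity of $G$,

$$\bar V\in\operatorname{conv}V(y+\tau B),\qquad\langle\bar V,y-y'\rangle\le\eta\quad\forall y'\in D. \tag{20}$$

Average (19) over those points, and use (20) with $y'=z'$. For large $c_1$ this gives

$$Q(y)+\tfrac\mu2\|y-z\|^q\le\langle\bar V,y-z\rangle+c\eta\le c\eta/\sigma^2\le\mu\kappa^q/4.$$

*Case 1: $\|y-z\|\ge\kappa$.* Then $Q(y)\le-\mu\kappa^q/4$. Since $Q$ is $c$-Lipschitz on $C$, we have $y+t(C-y)\subset D$ with $t=\mu\kappa^q/c$. By (20), inequality (17) holds at $y$, because $\eta/t\le\varepsilon/2$.

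*Case 2: $\|y-z\|<\kappa$.* Define $V'(w)=\bar V$ if $\langle\bar V,z-w\rangle\le\sigma^2$, and $V'(w)=V(w)$ otherwise. Apply Lemma 3(i) to $V'$ at $z$, with $T=C$.

Its first outcome would give a point $w$ with both $\langle V(w),z-w\rangle>\sigma^2$ and $\langle\bar V,z-w\rangle>\sigma^2$. By (19), the first inequality puts $w$ in $D$. Then (20) gives $\langle\bar V,z-w\rangle\le\eta+3\kappa<\sigma^2$, a contradiction.

So the second outcome occurs. All the values of $V$ in the resulting combination are taken within $\max\{6\sigma,\kappa+\tau\}\le\varepsilon$ of $z$. Hence (17) holds at $z$. □

We can now compute approximate solutions of the regularized problems associated with the bilevel problem of [2]. No weak continuity is required.

**Corollary 2** *Let $C$ be a nonempty bounded closed convex subset of a Hilbert space $H$. Let $F,G:H\to H$ be Lipschitz, with $F$ strongly monotone and $G$ pseudomonotone. Let $\alpha_k\in(0,1)$ tend to zero. With a number of evaluations polynomial in $1/\alpha_k$, one can find $x^k\in C$ such that*
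$$\langle G(x^k)+\alpha_kF(x^k),x^k-y\rangle\le\alpha_k^2\quad\forall y\in C.$$
*Any such sequence converges strongly to the solution $x^*$ of the variational inequality for $F$ on $\mathrm{Sol}(C,G)$.*

*Proof* The first claim follows from Theorem 4 and (2), after rescaling. For the second, rewrite the inequality as

$$\langle G(x^k),y-x^k\rangle\ge\alpha_k\big(\langle F(x^k),x^k-y\rangle-\alpha_k\big). \tag{21}$$

For $y=x^*$, the left side is nonpositive. If $\gamma$ is the modulus of strong monotonicity, it follows that
$$\gamma\|x^k-x^*\|^2\le\alpha_k+\langle F(x^*),x^*-x^k\rangle.$$
So it suffices to show that every weak cluster point $\bar x$ lies in $\mathrm{Sol}(C,G)$.

If a subsequence converges strongly to $\bar x$, this follows from continuity. Otherwise take a subsequence converging weakly to $\bar x$ with $\|x^k-\bar x\|\ge d>0$. Then $\liminf\langle F(x^k),x^k-\bar x\rangle\ge\gamma d^2$. For every $y\in C$ close enough to $\bar x$, the right side of (21) is eventually positive. Pseudomonotonicity and passage to the limit give $\langle G(y),y-\bar x\rangle\ge0$. Letting $y$ tend to $\bar x$ along segments in $C$ shows that $\bar x\in\mathrm{Sol}(C,G)$. □

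## 5 Necessity of Superreflexivity

The converse already holds for convex minimization. Its proof is a resisting-oracle argument in the manner of [18].

**Theorem 5** *Let $X$ be a Banach space that is not superreflexive, and take $C=B$, $r=1$ and $G=0$. No deterministic algorithm with a fixed bound on its number of evaluations finds a $\frac1{20}$-solution of (1) for every monotone $F$ with values of norm at most $1$.*

*Proof* By a theorem of James [14], for every $n$ there are $x_1,\dots,x_n\in B$ and functionals $f_1,\dots,f_n$ of norm at most $1$ such that $f_j(x_i)=1/2$ for $j\le i$ and $f_j(x_i)=0$ for $j>i$.

We may assume that the algorithm makes exactly $N$ queries $y_1,\dots,y_N\in2B$ and outputs $y_N$. Put $\delta=1/(16N)$, and start with $I=\{1,\dots,n\}$. At query $y_k$, pass to a subset of $I$ of relative size at least $\delta/5$ on which $f_j(y_k)$ varies by less than $\delta$. Let $j$ be a median index of this subset.

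- If $f_j(y_k)\ge1/4$, put $\ell_k=f_j-1/4$ and keep the indices below $j$.
- Otherwise put $\ell_k=1/4-f_j$ and keep the indices above $j$.

For $n$ large enough in terms of $N$, some index $i$ survives all the queries. By construction, $\ell_k(x_i)=-1/4$ and $\ell_k(y_k)\ge0$ for every $k$, and $\ell_m(y_k)<\ell_k(y_k)+\delta$ for $m>k$.

Let $\varphi=\max_k(\ell_k-k\delta)$, and let $F(y)$ be the linear part of the first maximizing term at $y$. Then $F$ is a selection of $\partial\varphi$, so it is monotone, and its values have norm at most $1$. At $y_k$, the maximum is attained among the first $k$ terms. The answer $F(y_k)$ is therefore determined when the query is made.

We have $\varphi(y_N)-\varphi(x_i)\ge-1/16+1/4=3/16$. On the other hand, the subgradient inequality shows that every $\varepsilon$-solution $x$ satisfies $\varphi(x)-\varphi(x_i)\le3\varepsilon$. Hence $y_N$ is not a $\frac1{20}$-solution. □

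*Remark 2* Theorem 5 uses a discontinuous $F$, and we do not claim that superreflexivity is necessary when both mappings are Hölder continuous. Our proofs also do not remove the critical-point outcome of Theorem 3 when neither mapping is monotone. Nor do they give a bound polynomial in the dimension and $\log(1/\varepsilon)$.
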